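# Piecewise-Linear Strategic Classifiers, One Projection at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

When users manipulate their features, generalization depends on the VC dimension of the class that their responses induce. Trachtenberg and Rosenfeld bound this dimension by $O(dm\log m+\nu_p k\log k)$ for piecewise-linear classifiers in $\mathbb R^d$ with $m$ segments and $k$ intersections, where $\nu_p$ is the VC dimension of $\ell_p$ balls. We give a short proof for the standard $\ell_2$ cost in every dimension. It uses a projection formula, a parity test, and one count of sign patterns of cubic polynomials, and never constructs the strategic decision boundary. The statement for all $p$ is false: under the $\ell_\infty$ or $\ell_1$ cost, two segments with one intersection already have strategic VC dimension $\Theta(d\log d)$. We prove a corrected bound for these costs.

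## 1 Introduction

Strategic classification asks how to learn when the people being classified can pay to change their features [2]. A deployed classifier $h$ then behaves like another classifier $h_\Delta$, which accepts everyone who can afford to reach the positive region of $h$. The number of samples needed to learn a class $H$ is governed by the *effective class* $H_\Delta$.

For linear classifiers, the effective class is again linear. Beyond this case, the decision boundary changes shape. The main upper bound of Trachtenberg and Rosenfeld [1, Thm. 3] concerns the class $H^{m,k}$ of piecewise-linear classifiers with at most $m$ segments and $k$ intersections. It asserts that under the $\ell_p$ cost,

$$
\mathrm{VC}(H^{m,k}_\Delta)=O\big(dm\log m+\nu_p\,k\log k\big),\qquad\text{with }\nu_p=\Theta(d)\text{ for }p=1,2,\infty. \tag{1}
$$

Their argument assembles $h_\Delta$ from shifted segments and one ball per intersection. However, this description is specific to the plane. In $\mathbb R^3$, two segments can meet in a line, which expands to a piece of a cylinder that no finite collection of planes and spheres contains. Each further dimension brings a new kind of piece.

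Our starting point is that these pieces need not be described at all. Under the $\ell_2$ cost, a user who moves does so by orthogonal projection onto some face of the original boundary. If we store *one linear score per face*, every such projection has a closed form, with no division or matrix inversion. Working from points up to classes, we find that effective labels are determined by signs of cubic polynomials. Counting these signs proves (1) for $p=2$ and all $d$ (Thm. 1).

We do not prove (1) for all $p$, because in that generality it is false (Thm. 2). We show that it holds for every $p$ in the plane, and for every rational $p$ in any fixed dimension. For $p=1,\infty$ it holds up to logarithmic factors (Thm. 3). For other $p$, the dependence on $d$ is not settled here, nor is the case of irrational $p$ with $d\ge3$.

## 2 Related work

VC bounds for linear classifiers under norm-bounded manipulation appear in [3, 4], and Cohen et al. [5] treat users with finitely many available moves. Closest to our question, after [1], are Filmus et al. [6], who handle general definable classes. Their explicit semialgebraic bound uses quantitative quantifier elimination and is quadratic in the number of parameters, so it does not yield (1). Our counting tool is Warren's theorem [7], applied as in Goldberg and Jerrum [8] and Ben-David and Lindenbaum [9]. Closest in method are Brüning et al. [10], who express proximity to polygonal curves and planar regions through polynomials of constant degree, and Kupavskii [11], who counts sign patterns for polytopes. What we add is an encoding that keeps the degree at three for faces of every dimension. The parity test is the textbook point-in-polygon rule. Our counterexample looks up labels in a table of all binary words, a device familiar from neural network lower bounds [13]. Kalmanovich and Kontorovich [12] also arrange such a table along a parabola.

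## 3 Preliminaries

We use the model of [1]. A classifier $h:\mathbb R^d\to\{0,1\}$ has a closed positive region. A positive prediction is worth $\alpha>0$, moving from $x$ to $z$ costs $\|x-z\|_p$, and ties are resolved in favor of moving. Thus $h_\Delta(x)=1$ exactly when the closed ball $B_\alpha(x)$ contains a positive point. Equivalently,

$$
h_\Delta(x)=1\iff x\text{ is within }\alpha\text{ of the decision boundary, or }h(x)=1. \tag{2}
$$

We write $H_\Delta=\{h_\Delta:h\in H\}$. Logarithms are base two, and inside $O(\cdot)$ they are taken to be at least one.

**Piecewise-linear classifiers.** Segments and intersections are left informal in [1], and we formalize them as follows. A *segment* is a closed convex polyhedron of dimension $d-1$, possibly unbounded. Its faces of dimension $d-2$ are its *ridges*. We say that $h\in H^{m,k}$ if:

1. its decision boundary is a union of at most $m$ segments, and the label changes across each of them;
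2. any two segments are disjoint or meet in a common proper face;
3. the segments have at most $k$ distinct nonempty proper faces in total.

These faces are the *intersections*: corners in the plane, edges and vertices in $\mathbb R^3$, and so on. A ridge shared by more than two segments counts once for each pair of them. Throughout, $M=m+2k$.

**The linear case.** If $f(x)=w^\top x+b$ and $\|w\|_2=1$, the projection of $x$ onto $\{f=0\}$ is $x-f(x)w$. The non-linear case will use a sum of such corrections.

## 4 Underlying Mechanisms

By (2), an effective label depends on whether the point is near the boundary, and otherwise on which side it lies. We express both conditions through the same linear scores.

### 4.1 Point mapping

Arrange the faces of $h$ in a forest. The roots are the segments. The children of a segment are its ridges, with a shared ridge copied under each of its segments. Every remaining intersection is placed once, under any face that contains it and has one more dimension. The forest has at most $M$ nodes.

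Let $F$ be a node with parent $F'$, where $F'=\mathbb R^d$ if $F$ is a root. The affine hull $\operatorname{aff}F$ is a hyperplane inside $\operatorname{aff}F'$. Choose a score

$$f_F(x)=w_F^\top x+b_F$$

that vanishes on $F$, with $w_F$ a Euclidean unit vector parallel to $\operatorname{aff}F'$. Orient the ridge scores inward, so that each segment is

$$
S=\{z: f_S(z)=0,\ f_R(z)\ge0\text{ for all children }R\text{ of }S\}. \tag{3}
$$

Write $G\preceq F$ if $G$ is $F$ or one of its ancestors. The scores $f_G$ with $G\preceq F$ have orthonormal gradients, and their common zero set is $\operatorname{aff}F$. The orthogonal projection onto $\operatorname{aff}F$ is therefore

$$
\pi_F(x)=x-\sum_{G\preceq F}f_G(x)\,w_G .
$$

**Proposition 1.** *A point $x$ is within $\ell_2$ distance $\alpha$ of the decision boundary if and only if some node $F$, with root $S$, satisfies*

$$
\sum_{G\preceq F}f_G(x)^2\le\alpha^2\quad\text{and}\quad f_R(\pi_F(x))\ge0\ \text{ for all children }R\text{ of }S. \tag{4}
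$$

In words, one of $M$ explicit moves is affordable and lands on the boundary. The proof is in Appendix B.1.

### 4.2 Containment

To find $h(x)$, we walk to $x$ from a reference point $o$ and count boundary crossings. Call $o$ *generic* for $(h,x)$ if it avoids $\operatorname{aff}S$ for every segment $S$ and $\operatorname{aff}(R\cup\{x\})$ for every ridge $R$. This excludes finitely many proper affine subspaces. Orient the segment scores so that $f_S(o)>0$.

**Proposition 2.** *If $o$ is generic and $x$ is not on the decision boundary, then $h(x)\ne h(o)$ exactly when an odd number of segments $S$ satisfy*

$$
f_S(x)<0\quad\text{and}\quad f_S(o)f_R(x)-f_S(x)f_R(o)\ge0\ \text{ for all children }R\text{ of }S. \tag{5}
$$

The proof is in Appendix B.2.

## 5 Class-level analysis

### 5.1 Class complexity

Conditions (4) and (5) involve $O(M^2)$ polynomials of degree at most three in the $(d+1)M$ coefficients of the scores. Counting their sign patterns gives the main result.

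**Theorem 1.** *Under the $\ell_2$ cost, for all $d,m,k$ and $\alpha$,*

$$\mathrm{VC}(H^{m,k}_\Delta)=O(dm\log m+dk\log k),$$

*with an absolute implied constant.*

Since $\nu_2=d+1$, this is exactly (1) for $p=2$. The proof is in Appendix B.3.

### 5.2 Other cost functions

**A counterexample.** Every planar shadow of a Euclidean ball is an ellipse. A shadow of a $d$-dimensional cube can be a polygon with $2d$ freely chosen sides, subject to symmetry and convexity. Such a polygon can store a lookup table, which a classifier with two segments can read.

**Theorem 2.** *Under the $\ell_\infty$ or $\ell_1$ cost, $\mathrm{VC}(H^{2,1}_\Delta)=\Omega(d\log d)$.*

The proof is in Appendix B.4. For $m=2$ and $k=1$, statement (1) asserts $O(d)$, so it is false. For $p=\infty$ the bound itself fails, since cubes are axis-parallel boxes and hence $\nu_\infty\le2d$. For $p=1$, the bound and the claim $\nu_1=\Theta(d)$ cannot both hold. The example uses only intersections of two halfspaces, so it does not depend on our conventions for counting faces.

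**What remains true.** The following bounds cover other costs.

**Theorem 3.** *Consider the $\ell_p$ cost.*

*(a) If $d=2$, then $\mathrm{VC}(H^{m,k}_\Delta)=O(m\log m+\nu_pk\log k)$ for every $p\in[1,\infty]$.*

*(b) If $p\in\{1,\infty\}$, then $\mathrm{VC}(H^{m,k}_\Delta)=O\big(r\,dM\log(dM)\big)$, where $r=\min\{d,\,1+\lfloor\log(k+1)\rfloor\}$.*

*(c) If $p\ge1$ is rational, then $\mathrm{VC}(H^{m,k}_\Delta)=O_{d,p}(m\log m+k\log k)$.*

The proof is in Appendix B.5. For fixed $d$, part (b) has the order claimed in (1). For $m=2$ and $k=1$, it shows that Thm. 2 is tight. Appendix C gives short proofs of the two other headline findings of [1], on complexity reduction and universality.

## 6 Discussion

The effective boundary of a piecewise-linear classifier can be intricate, but bounding its capacity only requires knowing where users can move. For the Euclidean cost, one linear score per face records this. For the $\ell_1$ and $\ell_\infty$ costs, the cost ball contributes capacity of its own, even when there are only two segments. It would be interesting to determine this contribution for the remaining values of $p$.

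## A Background

The only external result needed for Thm. 1 is the following.

**Warren's bound** ([7]; see [8] for the version with zeros). *If $t\ge W$, then $t$ real polynomials of degree at most $D\ge1$ in $W$ variables take at most $(8eDt/W)^W$ sign vectors in $\{-,0,+\}^t$.*

We use it in its usual form.

**Lemma 1.** *Suppose each of the $2^n$ labelings of $n$ points is assigned one of $K$ types and a vector $\theta\in\mathbb R^W$. Suppose that for each type there are at most $sn$ polynomials of degree at most $D$ whose signs at $\theta$ determine the labeling, where $s,D\ge1$ are integers. Then*

$$n\le 2W\log(16eDs)+2\log K.$$

*Proof.* We may assume $u=n/W\ge1$. Warren's bound gives $2^n\le K(8eDsu)^W$. Since $u\le2^{1+u/2}$, it follows that $2^{n/2}\le K(16eDs)^W$. ∎

## B Proofs

### B.1 Proof of Proposition 1

If (4) holds, then $\pi_F(x)\in S$ by (3), and $\|x-\pi_F(x)\|_2\le\alpha$ by orthonormality.

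Conversely, let $z$ be a boundary point nearest to $x$, at distance at most $\alpha$. It lies in the relative interior of some node $F$. It therefore locally minimizes the distance to $x$ on $\operatorname{aff}F$, so $z=\pi_F(x)$. Since $F$ is contained in its root, (4) holds. ∎

### B.2 Proof of Proposition 2

If $f_S(x)\ge0$, the straight path from $o$ to $x$ misses $S$, because $f_S(o)>0$ and $x\notin S$. Otherwise the path crosses $\operatorname{aff}S$ at the single point

$$\frac{f_S(o)\,x-f_S(x)\,o}{f_S(o)-f_S(x)}.$$

By (3), this point lies in $S$ exactly when (5) holds. Since $o$ is generic, the path meets no ridge. Each boundary crossing thus passes through the relative interior of exactly one segment and flips the label. ∎

### B.3 Proof of Theorem 1

Suppose $x_1,\dots,x_n$ are shattered, and choose one classifier for each labeling. Fix a point $o$ that is generic for all of these finitely many classifiers and points.

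Let the type of a classifier be its forest together with the bit $h(o)$. Place the nodes in $M$ slots. Each slot is unused, is a root, or has one of $M-1$ parents, so there are $K\le2(M+1)^M$ types. Let $\theta$ list the coefficients $(w_F,b_F)$, so that $W=(d+1)M$.

By (2) and Props. 1 and 2, within a type the label $h_\Delta(x_i)$ is determined by (4) and (5). These involve at most $M^2+2M$ polynomials in $\theta$, each of degree at most three. Lemma 1 gives

$$n=O(dM\log M)=O(dm\log m+dk\log k).\qquad∎$$

### B.4 Proof of Theorem 2

By rescaling, take $\alpha=1$. Write $B$ for the unit $\ell_p$ ball of the relevant dimension. Fix $b\ge1$, put $T=b2^b$, and let $\sigma_1\cdots\sigma_T$ be the concatenation of all binary words of length $b$. In the plane, define

$$\gamma(t)=(t,t^2),\qquad Q=\{y:y_1\le0\le y_2\},\qquad \varphi_t(y)=y_2-2ty_1+t^2 .$$

Then $\varphi_t(\gamma(\tau))=(\tau-t)^2$. For $t\ge1$, adding a vector of $Q$ never decreases $\varphi_t$.

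**Storing the table.** We find a $2\times T$ matrix $A_0$ and a point $c$ such that $Z=c+A_0B$ satisfies

$$
\gamma(t)\in Z\ \text{ if }\sigma_t=1,\qquad\quad \varphi_t\ge1\text{ on }Z\ \text{ if }\sigma_t=0. \tag{6}
$$

Let $\tau_1<\tau_2<\cdots$ be the positions of the ones, and let $\tau_0=0$. Unused columns of $A_0$ are zero.

For $p=\infty$, put $g_a=\gamma(\tau_a)-\gamma(\tau_{a-1})$. Take columns $g_a/2$ and $c=\sum_a g_a/2$. Then $Z=\sum_a[0,1]g_a$ contains the partial sums $\gamma(\tau_a)$. Adding $g_a$ changes $\varphi_t$ by

$$(\tau_a-\tau_{a-1})(\tau_a+\tau_{a-1}-2t),$$

which is negative precisely for an initial, possibly empty, run of indices. Hence $\varphi_t$ attains its minimum on $Z$ at some $\gamma(\tau_a)$ with $a\ge0$. If $\sigma_t=0$, this minimum is $(\tau_a-t)^2\ge1$.

For $p=1$, take $c=(0,T^2)$ and columns $\gamma(\tau_a)-c$ for $a\ge1$. Then $Z$ is the convex hull of the points $\gamma(\tau_a)$ and $2c-\gamma(\tau_a)$. The latter lie in $Q$, where $\varphi_t\ge t^2\ge1$. So (6) holds again.

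**Reading the table.** Work in $\mathbb R^{4T}=\mathbb R^T\times(\mathbb R^3)^T$, and let $L$ be large. For $1\le i\le T$ and $1\le j\le b$, let $x_{ij}$ equal $L(1,j,j^2)$ in the $i$-th copy of $\mathbb R^3$ and zero elsewhere.

Given labels $y_{ij}$, choose $t_i\in\{0,\dots,T-b\}$ with $\sigma_{t_i+j}=y_{ij}$ for all $j$. Extend $A_0$ to a $2\times4T$ matrix $A$ by giving the $i$-th copy of $\mathbb R^3$ the columns

$$\gamma(t_i)/L,\qquad(1,2t_i)/L,\qquad(0,1)/L .$$

Then $Ax_{ij}=\gamma(t_i+j)$. Let $h$ accept $z$ when $Az\in c+Q$. Since $A$ has rank two, $h\in H^{2,1}$, and

$$h_\Delta(x)=1\iff Ax\in c+AB+Q .$$

The set $c+AB$ contains $Z$ and lies within distance $O_T(1/L)$ of $Z$, uniformly over labelings. By (6), we can therefore fix $L$, depending only on $T$, so that $\varphi_t\ge1/2$ on $c+AB+Q$ whenever $\sigma_t=0$. As $\varphi_t(\gamma(t))=0$, this set contains $\gamma(t)$ exactly when $\sigma_t=1$. Thus $h_\Delta(x_{ij})=y_{ij}$, and $bT$ points are shattered.

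For $d\ge8$, take the largest $b$ with $4T\le d$, and pad the points and the matrix with zeros. Then $T>d/16$ and $b\ge\frac12\log T$, so $bT=\Omega(d\log d)$. ∎

### B.5 Proof of Theorem 3

Fix a shattered set, its classifiers, and $o$ as in B.3. Prop. 2 does not involve the cost, so only the test for being within $\alpha$ of a segment must be replaced.

**(a)** We use the planar decomposition of [1]. For a segment $S$, let $v$ maximize $w_S^\top v$ over $B_\alpha(0)$. We claim that the points within $\alpha$ of $S$ are those of $S+[-v,v]$ and of the balls of radius $\alpha$ around the endpoints of $S$. One inclusion is clear.

For the other, suppose $B_\alpha(x)$ meets $S$ but contains no endpoint. Then the interval $B_\alpha(x)\cap\operatorname{aff}S$ lies in $S$. It contains $x-tv$ for $t=f_S(x)/w_S^\top v\in[-1,1]$, which proves the claim.

The set $S+[-v,v]$ is an intersection of at most four halfplanes, and (5) uses at most three more. Given $h(o)$, the labels are thus a fixed Boolean function of membership in $7m$ halfplanes and $k$ balls. Unused sets are chosen to contain all or none of the sample.

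By the Sauer–Shelah lemma, a class of VC dimension $\nu\le n$ has at most $(en/\nu)^\nu$ traces on $n$ points. Halfplanes have VC dimension three, so for $n\ge\max\{3,\nu_p\}$,

$$2^n\le2\,(en/3)^{21m}\,(en/\nu_p)^{\nu_pk}.$$

Either $n/2\le1+21m\log(en/3)$ or $n/2\le\nu_pk\log(en/\nu_p)$. These give $n=O(m\log m)$ and $n=O(\nu_pk\log k)$, respectively.

**(b)** Write (3) as $S=\{f_j\ge0,\ j\in J\}$, including both $f_S$ and $-f_S$, so that $|J|\le M+1$. Let $\rho\le d$ be the rank of the gradients $w_j$. A minimal nonempty face of $S$ has codimension $\rho-1$ in $S$, and so lies in at least $2^{\rho-1}$ faces of $S$. Hence $2^{\rho-1}\le k+1$, and $\rho\le r$.

Let $q$ be the exponent dual to $p$, and put $u(\lambda)=\sum_j\lambda_jw_j$. By linear programming duality, $B_\alpha(x)$ meets $S$ exactly when

$$\psi(\lambda):=\sum_j\lambda_jf_j(x)+\alpha\|u(\lambda)\|_q\ge0\qquad\text{for all }\lambda\ge0 .$$

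Let $E$ consist of the $d^2$ vectors $e_a$ and $e_a\pm e_b$ with $a<b$. The hyperplanes $v^\top u(\lambda)=0$ for $v\in E$ cut the nonnegative orthant into pointed cones on which $\psi$ is linear. It suffices to test their extreme rays.

An extreme ray with support $I$ spans the solution space in $\mathbb R^I$ of $|I|-1$ independent equations $v^\top u(\lambda)=0$. In particular, $|I|-1\le\rho\le r$. By Cramer's rule, the ray is generated, up to sign, by the vector of signed maximal minors of this system. Its entries are polynomials in $\theta$ of degree at most $r$. Let $\Lambda$ list these polynomial vectors over all segments, all supports of size at most $r+1$, all choices of equations, and both signs. Then $|\Lambda|\le(2dM)^{O(r)}$.

We now count in two stages, as in [14]. Add to the type the signs of all $\lambda_j$ and $v^\top u(\lambda)$, for $\lambda\in\Lambda$ and $v\in E$. These do not depend on the sample, so Warren's bound gives $\log K=O(rW\log(dM))$.

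Within a type, we know which $\lambda\in\Lambda$ are nonnegative, and each $\psi(\lambda)$ is a fixed polynomial of degree at most $r+1$. Lemma 1 with $s=(2dM)^{O(r)}$ and $D=r+1$ gives $n=O(r\,dM\log(dM))$.

**(c)** By Helly's theorem, $B_\alpha(x)$ meets $S$ exactly when it meets every intersection of at most $d$ of the halfspaces $\{f_j\ge0\}$. For rational $p$, each such condition is a first-order formula over the real field. By the Tarski–Seidenberg theorem, it is determined by the signs of $O_{d,p}(1)$ polynomials of degree $O_{d,p}(1)$. Lemma 1 with $s=O_{d,p}(M^{d+1})$ gives $n=O_{d,p}(M\log M)$. ∎

## C Additional results

Both arguments below use the containment observations of [1, Sec. 4.3] and apply to every $\ell_p$ cost.

### C.1 Complexity reduction

**Claim** ([1, Thm. 1]). *There are classes with $\mathrm{VC}(H)=\infty$ and $\mathrm{VC}(H_\Delta)=0$.*

*Proof.* Fix any open ball $U$ of radius $\alpha$. Let $H$ consist of the classifiers whose negative region is an open subset of $U$. This class shatters every finite subset of $U$. Every point can reach the complement of $U$, so $h_\Delta\equiv1$ for all $h\in H$. ∎

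### C.2 Universality

**Claim** (a quantitative form of [1, Cor. 2]). *Let $g$ be the indicator of $B_{\alpha/2}(0)$. Under the uniform distribution on $B_{5\alpha/2}(0)$, every effective classifier disagrees with $g$ with probability at least $5^{-d}$.*

*Proof.* Let $V$ be the volume of $B_{\alpha/2}(0)$. If $h_\Delta$ vanishes on this ball, it errs on volume at least $V$. Otherwise it is positive on a ball of radius $\alpha$ that meets $B_{\alpha/2}(0)$. That ball lies in $B_{5\alpha/2}(0)$ and contains errors of volume at least $(2^d-1)V\ge V$. The support has volume $5^dV$. ∎
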